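# An Entropy Constraint for Binary Strategic Communication via a Cascade Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder and then a relay commit to coding strategies, after which a Bayesian decoder approves or rejects each symbol of an i.i.d. Bernoulli($p$) source. The decoder approves when its belief reaches a threshold $q>p$. The encoder shares the decoder's cost, and the relay maximizes the number of approvals, breaking ties against the encoder. The single-letter formulas of Bou Rouphael and Le Treust give the encoder no gain in this game. We show that its long-run gain is positive for all $0<p<q<1$ and all positive rates, and we determine it within a factor $26$. Our bound contains an entropy constraint that persists when both links are unrestricted. For each $p$, the bound is exact at all rate pairs once $q$ is close enough to $1$. With unrestricted links, when $p\to0$ and then $q\to0$, the relay destroys only a fraction $(1+o(1))/\ln(1/q)$ of the value of information.

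## I. Introduction

We ask how much an encoder can tell a decoder with the same objective when every message passes through a relay with a different one. The relay wants approvals whatever the source is. It therefore dilutes favorable evidence until approval is barely justified, and on a single symbol this leaves the decoder with nothing. We quantify what block coding recovers.

The one-symbol dilution is the prosecutor's strategy in the Bayesian persuasion game of Kamenica and Gentzkow [2]. In [3], Le Treust and Tomala characterized persuasion over long blocks without a relay. In [4], Arieli, Babichenko and Sandomirskiy solved the one-shot game with a mediator, by requiring that no mixture of the sender's beliefs be profitable for the mediator. Applied to a block, this is a nonconvex program of exponential dimension. Linking independent decisions is known to relax incentives in mechanism design [5] and in cheap talk [6].

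The cascade coding problem was introduced by Bou Rouphael and Le Treust in [1]. Their Theorems 2–4 state single-letter formulas when at least one link is unrestricted, and they discuss a binary example in which the encoder and the decoder have the same cost.

In this paper, we study that example for every prior $p$ and threshold $q>p$, with the worst-case tie-breaking of [1]. The formulas of [1] all give zero gain there, and all fail at positive rates. Our results are as follows.

- Theorem 1 gives a single-letter upper bound on the gain at every block length. Long codes achieve at least $1/26$ of it, for all $p<q$ and all positive rates.
- Theorem 2 shows that the bound is the exact limit, at all rates, when $q\ge q_0(p)$ for some $q_0(p)<1$.
- Theorem 3 finds the sharp loss for unrestricted links when $p\to0$ and then $q\to0$. In this regime the formulas of [1] miss almost the whole value of information.

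The exact limit for the other parameters remains open.

The mechanism is the following. An approval made at belief exactly $q$ is lost if the relay mixes in a message that rejects the same position. The pattern of these *critical* approvals can thus protect the rest of the message. Conversely, the pattern must determine the message, so its entropy limits the rate.

Several tools are borrowed. The converse of Theorem 1 uses Tuza's set-pair inequality [8]. The codes use Cuff's likelihood encoder [9] and the block chaining of Gossner, Hernández and Neyman [7], whose information constraint resembles ours. The converse of Theorem 3 uses the mixtures of [4], realized as in the symmetrization attack on arbitrarily varying channels [10].

### A. Notations

Logarithms are in base $2$, except $\ln$. We write $h$ for binary entropy and $D(\cdot\|\cdot)$ for binary divergence, and we identify binary words with sets of positions. A word of length $n$ is *typical* if its type is within $n^{-1/3}$ of the law from which it is drawn. For $a,b\in(0,1)$ and $\delta\in[0,1]$ with $(1-\delta)a\le b$, let
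$$J(a,b,\delta)=\min\{I(X;Y):\ X\sim \mathrm{Bern}(a),\ Y\sim\mathrm{Bern}(b),\ \mathbb P(Y=0|X=1)\le\delta\}.$$
The minimum is attained at $\mathbb P(X=Y=1)=a\max(1-\delta,b)$, so $J$ is continuous. Keeping only the term $X=1$ of the mutual information gives
$$J(a,b,\tfrac12)\ge aD(\tfrac12\|b)\qquad\text{for } b<\tfrac12. \tag{1}$$

## II. System Model

Fix $0<p<q<1$ and rates $R_1,R_2>0$, and put $R=\min(R_1,R_2)$. The source $U^N$ is i.i.d. Bernoulli($p$). Action $v=1$ is approval and $v=0$ is rejection. The costs of the encoder, the relay and the decoder are
$$c_1(u,v)=v(q-u),\qquad c_2(u,v)=-v,\qquad c_3=c_1 .$$

**Definition 1.** The strategies are stochastic maps $\sigma:U^N\mapsto M_1$, $\mu:M_1\mapsto M_2$ and $\tau:M_2\mapsto V^N$, where $M_i$ takes $2^{\lfloor NR_i\rfloor}$ values. The long-run costs are $c_i^N=\mathbb E\big[\frac1N\sum_t c_i(U_t,V_t)\big]$.

**Definition 2** ([1]). Let $\mathbb A(\sigma)$ be the set of pairs $(\mu,\tau)$ that minimize $c_2^N$, subject to $\tau$ being a best response of the decoder to $(\sigma,\mu)$. This set is nonempty and compact. The encoder's optimal cost and its *gain* are
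$$\Gamma^N=\inf_\sigma\max_{(\mu,\tau)\in\mathbb A(\sigma)}c_1^N(\sigma,\mu,\tau),\qquad G^N=-\Gamma^N .$$

For a pair in $\mathbb A(\sigma)$, let $X_t=\mathbb P(U_t=1|M_2)$. The decoder's ties go to the relay, so the approved set is $A=\{t:X_t\ge q\}$. The relay maximizes $\mathbb E|A|$, and the encoder gains $\frac1N\sum_t\mathbb E(X_t-q)^+$. Silence gives gain $0$. Full information gives $p(1-q)$, which we call the *value of information*.

**Remark 1.** The expressions in Theorems 2–4 of [1] equal $0$ in this game. Indeed, suppose that a one-letter response of the relay has $\mathbb P(U=1|V=1)>q$. The relay can instead send $V$, changed from $0$ to $1$ with a small probability. This yields more approvals and does not increase the mutual information across its link. Hence every optimal one-letter response has zero gain.

## III. The Entropy Constraint

Consider an auxiliary variable $W\in\{0,\mathsf c,\mathsf r\}$, whose values stand for rejection, critical approval and robust approval. Let $S=\mathbf 1\{W=\mathsf r\}$, and write
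$$a_w=\mathbb P(W=w),\quad a=a_{\mathsf c}+a_{\mathsf r},\quad x=\mathbb P(U=1|W=\mathsf r),\quad y=\mathbb P(U=1|W=0).$$
The target distributions and the single-letter gain are
$$\mathbb Q(R)=\Big\{\mathcal Q_{W|U}:\ \mathbb E[(U-q)\mathbf 1\{W=\mathsf c\}]=0,\ \ I(U;W)\le\min\big(R,\,H(W|S)\big)\Big\},$$
$$G^\star(R)=\max_{\mathbb Q(R)}\mathbb E[(U-q)S]=\max_{\mathbb Q(R)}a_{\mathsf r}(x-q).$$

**Theorem 1.** *For all $0<p<q<1$ and $R_1,R_2>0$,*
$$0<\tfrac1{26}\,G^\star(R)\le\liminf_{N\to\infty}G^N\le\sup_N G^N\le G^\star(R).$$

The program is convex, because $I(U;W)$ is convex and $H(W|S)$ is concave in $\mathcal Q_{W|U}$. The constraint $I(U;W)\le H(W|S)$ is equivalent to
$$I(U;S)\le H(W|U,S). \tag{2}$$
Consider the channel
$$\mathcal Q(\mathsf c|1)=\xi,\qquad \mathcal Q(\mathsf c|0)=\frac{\xi p(1-q)}{q(1-p)},\qquad \mathcal Q(\mathsf r|1)=\zeta,\qquad \mathcal Q(\mathsf r|0)=0. \tag{3}$$
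For small $\xi>0$ and $\zeta=0$, both information constraints are strict. They remain strict for small $\zeta>0$, so $G^\star(R)\ge p\zeta(1-q)>0$. Every maximizer therefore has $a_{\mathsf r}>0$, $x>q$ and $y<p$, and also $a_{\mathsf c}>0$ by (2).

### A. Rigid Codes

We use two standard facts.

*Packing* (method of types [11]). Let $T\subset\{1,\dots,n\}$ have size $(b+o(1))n$, and let $T'$ be i.i.d. Bernoulli($a$). The probability that $T'$ is typical and $|T'\setminus T|<\delta an$ is at most $2^{-nJ(a,b,\delta)+o(n)}$.

*Soft covering* [9, Secs. IV and VII]. Draw $2^{nR'}$ i.i.d. words from $\mathcal P_S$, and for each of them draw $2^{nR''}$ words from $\mathcal P_{W|S}$. Send a uniformly chosen codeword through the memoryless channel $\mathcal P_{U|SW}$. If $R'>I(U;S)$ and $R''>I(U;W|S)$, then the expected total variation between the output law and $\mathcal P_U^{\otimes n}$ tends to $0$. When $S$ is constant, the first layer is omitted.

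**Definition 3.** A *code* assigns, for each $N$, a nominal belief vector $x(m)\in[0,1]^N$ to each message $m$, with entries in a fixed finite set. Let $T(m)=\{t:x_t(m)\ge q\}$. Some messages are declared *good*. They satisfy, uniformly,
$$|T(m)|=(\bar a+o(1))N,\qquad \sum_t(x_t(m)-q)^+=(\bar g+o(1))N .$$
An *attack* is a sequence of pairs $(\rho,Z)$, defined for infinitely many $N$. Here $\rho$ is a law on good messages, and $\sum_m\rho(m)x_t(m)\ge q-o(1)$ uniformly over $t\in Z$. The code is *rigid* if every attack with $\liminf|Z|/N\ge\bar a$ has $\max_m\rho(m)\to1$.

If $\rho(m)\to1$, then eventually $Z\subset T(m)$. So every attack on a rigid code has $|Z|\le(\bar a+o(1))N$.

**Lemma 1.** *Consider a rigid code with at most $2^{\lfloor NR\rfloor}$ messages, a fraction $1-o(1)$ of which are good. Let $\eta_N\to0$ be positive. Let $\tilde x(m)\in[0,1]^N$ be uniformly within $o(1)$ of $x(m)$, with $\tilde x_t(m)\ge q+\eta_N$ on $T(m)$. Under the law $Q$, let $M$ be uniform and let the $U_t$ be conditionally independent Bernoulli($\tilde x_t(M)$). If the total variation $\Delta$ between $Q_{U^N}$ and the source law is $o(\eta_N)$, then $\liminf G^N\ge\bar g$.*

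*Proof.* Use the encoder $\sigma=Q_{M|U^N}$. The true law $P$ of $(U^N,M)$ is within $\Delta$ of $Q$. With $\pi_t(m)=P(U_t=1|M=m)$,
$$\mathbb E|\pi_t(M)-\tilde x_t(M)|=\sum_m\big|P(U_t=1,m)-\tilde x_t(m)P(m)\big|\le4\Delta .$$
Thus $\mathbb E\|\pi(M)-x(M)\|_1=o(N)$, and $M$ is good with probability $1-o(1)$. Also $P(t\in T(M),\,\pi_t(M)<q)\le4\Delta/\eta_N\to0$. The relay may forward $M$, so every pair in $\mathbb A(\sigma)$ has
$$\mathbb E|A|\ge(\bar a-o(1))N. \tag{4}$$

Fix such a pair for each $N$, and let $\rho$ be the law of $M$ given $M_2$. Call a value of $M_2$ *regular* if
$$\rho(\text{not good})\le\epsilon_N\qquad\text{and}\qquad\sum_m\rho(m)\|\pi(m)-x(m)\|_1\le\epsilon_N^2N .$$
By Markov's inequality, $M_2$ is regular with probability $1-o(1)$ for a suitable $\epsilon_N\to0$. Any sequence of regular values yields an attack, after conditioning $\rho$ on the good messages and deleting at most $\epsilon_NN$ positions from $A$. Hence $|A|\le(\bar a+o(1))N$ uniformly on regular values.

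Together with (4), this gives $|A|/N\to\bar a$ in probability. Rigidity then gives $\max\rho\to1$ in probability. So, with probability $1-o(1)$, the decoder's belief vector is within $o(N)$ in $\ell_1$ of $x(m)$ for a good $m$. The gain tends to $\bar g$. ∎

For the random codes below, $\tilde x$ is obtained as follows. In each part of the code that uses the belief $q$, replace $q$ by $q+\eta$. Lower the belief of the rejecting symbol, which will be positive in those parts, so that the mean remains $p$. The strict rate inequalities of soft covering still hold for small $\eta$, so $\mathbb E\Delta\to0$ for each such $\eta$. If $\eta_N\to0$ slowly enough, then $\Delta\le\eta_N^2$ with probability tending to $1$ over the codebook. Thus it suffices to check soft covering at $\eta=0$. We ignore rounding, and give belief $p$ to any $O(1)$ leftover positions.

*The header.* For $0<b\le p/q$, define a binary variable $C_b$ by
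$$\mathbb P(C_b=1|U=1)=\frac{bq}{p},\qquad \mathbb P(C_b=1|U=0)=\frac{b(1-q)}{1-p}.$$
It has mean $b$, and the belief at $C_b=1$ is $q$. Each of our codes starts with a header of length $Kn$, with $b\le p/(2q)$. It consists of an i.i.d. Bernoulli($b$) word $C(l_0,s_1)$ for each pair of indices $l_0\le2^{KnR_0}$ and $s_1\le2^{nR_s}$. The nominal beliefs are those of $C_b$. We require, for some $\delta_0>0$,
$$R_0>I(U;C_b),\qquad R_0+R_s/K<J(b,b,\delta_0). \tag{5}$$
The first inequality gives soft covering for each fixed $s_1$. Call a header word $C$ good if it is typical and $|C'\setminus C|\ge\delta_0bKn$ for every typical word $C'$ with another index. By packing, the expected fraction of good words tends to $1$. Good messages will always have good headers.

**Lemma 2.** *The header part $Z_0$ of an attack has size at most $(Kb+o(1))n$. If two independent draws from $\rho$ have different header indices with probability bounded away from $0$, then its size is at most $((1-\delta_0)Kb+o(1))n$.*

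*Proof.* The largest belief in the header is $q$, so $\mathbb E_\rho|Z_0\setminus C|=o(n)$. This proves the first claim. In the second case, some pair of good words with different indices has $|Z_0\setminus(C\cap C')|=o(n)$. ∎

A *two-part code* appends to the header a body of length $n$. Let $X$ be a finite-valued belief with mean $p$ and $\mathbb P(X=q)=0$, coupled to $U$ by $\mathbb P(U=1|X)=X$. For each $s_1$, the body is an i.i.d. word of nominal beliefs drawn from the law of $X$. A message $(l_0,s_1)$ is good if its header is good and its body is typical.

**Lemma 3.** *Suppose that, for body codebooks in an event of probability tending to $1$, every attack has at most $(a'+o(1))n$ positions in the body. Assume (5) and*
$$R_s>I(U;X),\qquad K\delta_0b>a'-\mathbb P(X>q),\qquad \frac{KR_0+R_s}{K+1}<R .$$
*Then $\liminf G^N\ge\mathbb E(X-q)^+/(K+1)$.*

*Proof.* The body covers the source, and so does the header for each $s_1$. The header index is the whole message. If $\max\rho$ stays away from $1$, then by Lemma 2 the attack loses more positions in the header than it can win in the body. So the code is rigid, and Lemma 1 applies. ∎

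### B. Achievability of Theorem 1

Take a maximizer of $G^\star(R)$, and let $X=\mathbb P(U=1|S)$. Its two values are $x$ and some $y'<p$. A body position of an attack must carry belief $x$ with $\rho$-probability at least $(q-y')/(x-y')-o(1)$. We may therefore take
$$a'=a_{\mathsf r}\,\frac{x-y'}{q-y'}=\frac{p-y'}{q-y'}\le\frac pq .$$
Put $b=\frac12\max(a',a_{\mathsf c})$ and $F=b(1-q)/(1-p)$.

The variable $C_{a'}$ is obtained from $S$ by changing zeros to ones at random, and $C_{a_{\mathsf c}}$ is $\mathbf 1\{W=\mathsf c\}$. So both have mutual information at most $R$ with $U$. The map $b\mapsto I(U;C_b)$ is convex and vanishes at $0$, which gives $I(U;C_b)\le R/2$.

The map $b\mapsto H(C_b|U)$ is concave, vanishes at $0$, and increases on $[0,p/(2q)]$. With (2), this gives
$$H(C_b|U)\ge\tfrac12H(C_{a_{\mathsf c}}|U)\ge\tfrac12H(W|U,S)\ge\tfrac12I(U;S).$$
Both conditional probabilities of $C_b=1$ lie in $[F,\frac12]$, so we also have $H(C_b|U)\ge h(F)$.

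Choose $\delta_0=F/(12b)$ and $K=25$. In the definition of $J(b,b,\delta_0)$, the two variables differ with probability at most $F/6$. From $t\log\frac1t\le h(t)\le t\log\frac et$ and $F\le\frac12$, we get
$$h(F/6)\le\frac{1+\log(6e)}6\,h(F)\le0.84\,h(F).$$
Fano's inequality now yields
$$J(b,b,\delta_0)\ge h(b)-0.84\,H(C_b|U)\ge I(U;C_b)+0.08\,I(U;S).$$
Take $R_0$ and $R_s$ slightly above $I(U;C_b)$ and $I(U;S)$. Then (5) holds, and the total rate is below $R$. Finally,
$$a'-a_{\mathsf r}=a'\,\frac{x-q}{x-y'}\le a'\,\frac{1-q}{1-p}\le2F<K\delta_0b .$$
Lemma 3 gives $\liminf G^N\ge G^\star(R)/26$. ∎

### C. Converse Proof

Fix $N$ and $\sigma$, and take a pair in $\mathbb A(\sigma)$ that is worst for the encoder. Merge all values of $M_2$ that lead to the same approved set $A$. Averaging beliefs preserves this set, so no cost changes. We may thus assume $M_2=A$. Put
$$\pi_t(A)=\mathbb P(U_t=1|A),\qquad C(A)=\{t:\pi_t(A)=q\}\subset A .$$

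**Lemma 4.** *The intervals $\{Y:C(A)\subset Y\subset A\}$, over the sets $A$ of positive probability, are pairwise disjoint.*

*Proof.* Otherwise there are $A\ne A'$ with $C(A)\subset A'$ and $C(A')\subset A$. Let the relay relabel $A$ as $A'$ with probability $\eta/\mathbb P(A)$, and $A'$ as $A$ with probability $\eta/\mathbb P(A')$. Each label keeps its probability.

The belief at $A$ moves slightly toward $\pi(A')$. For small $\eta$, strict inequalities with $q$ persist. The positions of $C(A)$ stay approved because they belong to $A'$. The same holds at $A'$. Hence the approved sets are unchanged, and the new pair also lies in $\mathbb A(\sigma)$.

The encoder's gain changes by
$$-\frac\eta N\sum_{t\in A\triangle A'}|\pi_t(A)-\pi_t(A')|<0,$$
which contradicts the choice of the pair. ∎

An i.i.d. Bernoulli($\alpha$) set belongs to at most one of these intervals. This gives Tuza's inequality
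$$\sum_A\alpha^{|C(A)|}(1-\alpha)^{N-|A|}\le1,\qquad 0<\alpha<1 .$$
Let $W_t$ be $0$, $\mathsf c$ or $\mathsf r$ according as $\pi_t(A)$ is below, equal to or above $q$. Let $(U,W)$ be $(U_t,W_t)$ at a uniformly random position. Gibbs' inequality gives
$$H(A)\le N\inf_\alpha\Big[a_{\mathsf c}\log\frac1\alpha+a_0\log\frac1{1-\alpha}\Big]=NH(W|S).$$
Since the source is i.i.d.,
$$NI(U;W)\le\sum_tI(U_t;A)\le I(U^N;A)\le\min\big(NR,\,H(A)\big).$$
Also $\mathbb E[(U-q)\mathbf 1\{W=\mathsf c\}]=0$. So this channel lies in $\mathbb Q(R)$, and the gain is $\mathbb E[(U-q)S]\le G^\star(R)$. This completes the proof of Theorem 1. ∎

## IV. Exact Characterization for High Thresholds

**Theorem 2.** *For every $p\in(0,1)$ there is $q_0(p)<1$ such that, for all $q\in[q_0(p),1)$ and all $R_1,R_2>0$,*
$$\lim_{N\to\infty}\Gamma^N=\inf_N\Gamma^N=-G^\star\big(\min(R_1,R_2)\big).$$

To reach the bound, we place both kinds of approvals in every block. The critical approvals of one block then protect the robust approvals of the next.

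### A. Chained Codes

**Lemma 5.** *Let $\mathcal Q_{W|U}\in\mathbb Q(R)$ satisfy both information constraints strictly, with $a_{\mathsf r},a_{\mathsf c}>0$ and $0<y<q<x$. Put $\alpha=a_{\mathsf c}/(1-a_{\mathsf r})$ and $\omega=(x-q)/(q-y)$. Suppose that, for some $\delta\in(0,1)$,*
$$I(U;S)<J(a_{\mathsf r},a,\delta),\qquad I(U;W|S)<(1-a_{\mathsf r})J(\alpha,\alpha,\delta),\qquad \omega<\frac{\delta}{16}. \tag{6}$$
*Then $\liminf G^N\ge a_{\mathsf r}(x-q)$.*

*Proof.* **Construction.** Choose $R_s>I(U;S)$ and $R_l>I(U;W|S)$ below the respective bounds in (6), with $R_s+R_l<\min(R,H(W|S))$. Since $(1-a_{\mathsf r})J(\alpha,\alpha,0)=H(W|S)$, some $d>0$ satisfies
$$R_s+R_l<(1-a_{\mathsf r})J(\alpha,\alpha,d).$$
Take a header with $b=p/(2q)$. As $J(b,b,0)=h(b)>I(U;C_b)$, condition (5) can be met with $K$ large and $\delta_0$ small.

Append $B$ blocks of length $n$. The message is $(l_0,s_1,l_1,\dots,s_B,l_B)$, with $s_k\le2^{nR_s}$ and $l_k\le2^{nR_l}$ for $k\ge1$. Set $s_{B+1}=1$. In block $k$, draw:

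- an i.i.d. Bernoulli($a_{\mathsf r}$) set $S_k(s_k)$ for each $s_k$, with nominal belief $x$;
- an i.i.d. Bernoulli($\alpha$) subset $C_k(s_k,l_k,s_{k+1})$ of its complement for each index triple, with nominal belief $q$.

The positions outside $T_k=S_k\cup C_k$ have belief $y$.

For each fixed $s_{k+1}$, block $k$ satisfies soft covering over $(s_k,l_k)$. The later blocks do not depend on $(s_k,l_k)$. Hence the total variation for the whole word is at most the sum of the averaged errors of the header and the $B$ blocks. Its expectation tends to $0$.

Call a message good if its header is good, its blocks are typical, and the following hold in every block, against every typical block word with primed indices.

- **(a)** If $s'_k\ne s_k$, then $|S'_k\setminus T_k|\ge\delta a_{\mathsf r}n$.
- **(b)** If $(s'_k,s'_{k+1})=(s_k,s_{k+1})$ and $l'_k\ne l_k$, then $|C'_k\setminus C_k|\ge\delta a_{\mathsf c}n$.
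- **(c)** If $s'_k=s_k$ and $(l'_k,s'_{k+1})\ne(l_k,s_{k+1})$, then $|C'_k\setminus C_k|\ge d\,a_{\mathsf c}n$.

These involve at most $2^{nR_s}$, $2^{nR_l}$ and $2^{n(R_s+R_l)}$ competing sets. By packing, applied to the complement of $S_k$ for (b) and (c), the expected fraction of good messages tends to $1$.

**An inequality for each block.** Take an attack $(\rho,Z)$, and let $Z_k$ be its part in block $k$. Draw two independent messages from $\rho$, one of them primed. It suffices to prove rigidity along subsequences on which all the limits
$$z_k=\lim|Z_k|/n,\qquad e_k=\lim\mathbb P(s_k\ne s_k')$$
exist. Note that $e_{B+1}=0$. The definition of an attack gives, for $t\in Z_k$,
$$\mathbb P(t\notin T_k)\le\omega\,\mathbb P(t\in S_k)+o(1). \tag{7}$$
Summing over $t$ gives $\mathbb E|Z_k\setminus T_k|\le\omega a_{\mathsf r}n+o(n)$. Also
$$\mathbb E|T_k'\setminus T_k|\le\mathbb E|T'_k\setminus Z_k|+\mathbb E|Z_k\setminus T_k|=(a-z_k)n+2\,\mathbb E|Z_k\setminus T_k|+o(n). \tag{8}$$
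By (a), the left side is at least $\delta a_{\mathsf r}e_kn-o(n)$. Therefore
$$z_k-a\le a_{\mathsf r}(2\omega-\delta e_k). \tag{9}$$

**An excess in one block costs more in the next.** We claim that $z_k>a$ implies $e_{k+1}>4\omega/\delta$. Suppose instead that $z_k>a$ and $e_{k+1}\le4\omega/\delta$. By (9), $e_k<2\omega/\delta$. The largest atom of a law is at least its collision probability. So some value of $(s_k,s_{k+1})$ has probability at least $1-6\omega/\delta-o(1)>\frac12$. Condition $\rho$ on this value, which fixes $S_k$.

Since $z_k>a$, we can choose $Y\subset Z_k\setminus S_k$ with $\lim|Y|/n\in(a_{\mathsf c},2a_{\mathsf c}]$. By (7), under the conditional law, $C_k$ misses each point of $Y$ with probability at most $2\omega+o(1)$. As $|C_k|<|Y|$,
$$\mathbb E|C_k\setminus Y|\le\mathbb E|Y\setminus C_k|\le4\omega a_{\mathsf c}n+o(n).$$
Two independent conditional draws thus satisfy $\mathbb E|C_k'\setminus C_k|\le8\omega a_{\mathsf c}n+o(n)$. By (b), some value of $l_k$ has conditional probability at least $1-8\omega/\delta-o(1)>\frac12$.

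The corresponding set $C_k$ is smaller than $Y$, so it misses a point of $Y$. That point is missed with probability above $\frac12$, whereas $2\omega<\frac18$. This contradiction proves the claim.

If $z_k>a$, then $k<B$ by the claim, and (9) gives
$$z_{k+1}-a<-2\omega a_{\mathsf r}\le-(z_k-a).$$
Pair each such block with its successor. The pairs are disjoint, so $\sum_{k=1}^B(z_k-a)\le0$, with equality only if every $z_k$ equals $a$.

**Rigidity.** Suppose that $\liminf|Z|/N\ge\bar a=(Kb+Ba)/(K+B)$. By the preceding step and Lemma 2, every $z_k$ equals $a$, and the two header indices agree with probability tending to $1$. In particular, $e_1=0$.

Assume $e_k=0$. Then one set $S_k$ has probability tending to $1$. Its points lie in $T_k$ with probability $1-o(1)$, and by (7) so do the other points of $Z_k$. Hence $\mathbb E|Z_k\setminus T_k|=o(n)$, and (8) gives $\mathbb E|T'_k\setminus T_k|=o(n)$. By (c), the pairs $(l_k,s_{k+1})$ agree with probability tending to $1$, so $e_{k+1}=0$.

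By induction, the two messages agree with probability tending to $1$, so the code is rigid. For large $B$ its rate is below $R$, and Lemma 1 gives $\liminf G^N\ge\frac B{K+B}\,a_{\mathsf r}(x-q)$. Let $B\to\infty$. ∎

### B. Achievability of Theorem 2

It suffices to show that, for $q$ close to $1$ and every $R>0$, a maximizer satisfies (6) for some $\delta$. Indeed, (6) is an open condition. Mixing in a little of the channel (3) makes both information constraints strict and makes $y$ positive, at an arbitrarily small loss of gain. Lemma 5 and Theorem 1 then give the result.

Suppose that (6) fails for every $\delta$ at maximizers associated with some $q_j\to1$ and rates $R^{(j)}>0$. Pass to a subsequence on which the maximizers converge. Since $\omega\le(1-q_j)/(q_j-p)\to0$, it is enough to find a fixed $\delta>0$ for which the first two inequalities of (6) hold for large $j$.

*Case 1: $a_{\mathsf r}$ has a positive limit.* In the limiting law, $W\ne0$ implies $U=1$, and $I(U;S)>0$. By (2), $H(W|U,S)>0$. So both $\mathbb P(U=1,W=\mathsf c)$ and $\mathbb P(U=1,W=0)$ are positive, which gives $a_{\mathsf r}<a<p$. The function $t\mapsto t\,h(a_{\mathsf r}/t)$ is strictly increasing. Therefore
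$$J(a_{\mathsf r},a,0)=h(a_{\mathsf r})-a\,h(a_{\mathsf r}/a)>h(a_{\mathsf r})-p\,h(a_{\mathsf r}/p)=I(U;S),$$
$$(1-a_{\mathsf r})J(\alpha,\alpha,0)=H(W|S)>I(U;W|S).$$
By continuity, a fixed small $\delta$ works.

*Case 2: $a_{\mathsf r}\to0$.* We first show that $R^{(j)}\to0$. Otherwise, along a subsequence, the channel (3) is feasible with fixed $\xi,\zeta>0$, because these can be chosen to make its constraints strict at $q=1$. This gives $a_{\mathsf r}(1-q_j)\ge G^\star\ge p\zeta(1-q_j)$, a contradiction.

Since $aD(q_j\|p)\le I(U;W)\le R^{(j)}$, we obtain $a\to0$. For binary variables $U'$ and $Y$ with means $p'$ and $\epsilon$, the $\chi^2$ bound on divergence gives
$$I(U';Y)\le\frac{2\epsilon\log e}{p'(1-p')}.$$
Hence $I(U;S)=O(a_{\mathsf r})$ and $I(U;W|S)=O(a_{\mathsf c})$. For $\delta=\frac12$, inequality (1) shows that the two bounds in (6) are at least $a_{\mathsf r}D(\frac12\|a)$ and $a_{\mathsf c}D(\frac12\|\alpha)$. Both divergences tend to infinity, so $\delta=\frac12$ works. ∎

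**Remark 2.** With unrestricted links ($R=1$) and $q\to1$, the fraction of the value of information that reaches the decoder tends to the unique root $\beta\in(0,1)$ of
$$h(p)-(1-\beta p)\,h\Big(\frac{(1-\beta)p}{1-\beta p}\Big)=(1-\beta)p .$$
For $p=\frac12$, this gives $\beta\approx0.452$.

To see this, note that $G^\star\le a_{\mathsf r}(1-q)$. In a limit of maximizers with $a_{\mathsf r}=\beta'p$, the left side at $\beta'$ equals $I(U;S)$, which increases with $\beta'$. Since $H(W|U,S)\le(1-\beta')p$, inequality (2) forces $\beta'\le\beta$. Conversely, for $\beta'<\beta$, the channel (3) with $\zeta=\beta'$ and $\xi=(1-\beta')/2$ is feasible for $q$ near $1$.

## V. Rare Sources with No Information Constraint

Let $R_1=R_2=1$ and $\Lambda=\ln(1/q)$.

**Theorem 3.** *For every $\epsilon>0$, every sufficiently small $q$, and every $p$ sufficiently small in terms of $q$ and $\epsilon$,*
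$$1-\frac{1+\epsilon}{\Lambda}\le\liminf_{N\to\infty}\frac{G^N}{p(1-q)}\le\sup_N\frac{G^N}{p(1-q)}\le1-\frac{1-\epsilon}{\Lambda}.$$

### A. Achievability of Theorem 3

We use a two-part code whose beliefs have a tail proportional to $1/z$, like the equal-revenue law of auction theory. Fix $\kappa\in(0,\frac1{10}]$. Let $x_j=q(1+\kappa)^j$ for $1\le j\le j^\ast$, where $j^\ast$ is the last index with $x_j\le\Lambda^{-2}$. Put
$$\Theta=1+\kappa j^\ast,\qquad a=\frac{p}{q\Theta}.$$
For small $q$, we have $\Lambda-2\ln\Lambda\le\Theta\le2\Lambda$. Let $X\in\{0,x_1,\dots,x_{j^\ast}\}$ satisfy $\mathbb P(X\ge x_j)=a(1+\kappa)^{1-j}$. Then
$$\mathbb EX=aq\Theta=p,\qquad\mathbb E(X-q)^+=p\Big(1-\frac1\Theta\Big),\qquad \mathbb P(X\ge z)\le\frac{(1+\kappa)aq}z\ \ \text{for all }z>0. \tag{10}$$
Take $R_s=h(p)>I(U;X)$ and $L=\lceil\kappa^{-3}q^{-2}\rceil$.

*Short lists have few overlaps.* Consider $\ell\le L$ body words with distinct indices, and let $k_t$ count those that are nonzero at position $t$. For small $p$ we have $\theta=1/(La)>1$, and
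$$\mathbb E\,\theta^{(k_t-1)^+}\le1+\sum_{k\ge2}\frac{(La)^k\theta^{k-1}}{k!}\le1+La .$$
So the inequality
$$\sum_t(k_t-1)^+\le2\ell pn \tag{11}$$
fails with probability at most $\exp(nLa-2\ell pn\ln\theta)$. There are at most $2^{\ell nh(p)}$ such lists. As $p\to0$, we have $La=O(p)$, $\ln\theta\sim\ln\frac1p$ and $h(p)\ln2\sim p\ln\frac1p$. Hence, for small $p$, (11) holds for all these lists with probability tending to $1$.

*Attacks on the body.* Let $Z$ be the body part of an attack. Following Maurey's sampling argument, draw $L$ independent words from $\rho$. By Chebyshev's inequality, their average is below $(1-\kappa)q$ at a given $t\in Z$ with probability at most $\kappa$. So some sample has average at least $(1-\kappa)q$ on at least $(1-\kappa)|Z|$ positions.

Write this average as a mixture of words with distinct indices and weights $\lambda_1\ge\lambda_2\ge\cdots$. Let $O_i$ count the positions where word $i$ and some earlier word are both nonzero. By (11), $\sum_{i\le\ell}O_i\le2\ell pn$ for every $\ell$. Summation by parts gives $\sum_i\lambda_iO_i\le2pn$.

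At each position, split the mixture into its first nonzero term and a remainder. The remainders sum to at most $2pn/\Lambda^2$. For small $q$, they therefore exceed $\kappa q$ on at most $2\Theta an/(\kappa\Lambda^2)\le\kappa an$ positions. By (10) and typicality, the number of positions where a single term reaches $(1-2\kappa)q$ is at most
$$\sum_in\,\mathbb P\Big(X\ge\frac{(1-2\kappa)q}{\lambda_i}\Big)+o(n)\le\frac{1+\kappa}{1-2\kappa}\,an+o(n).$$
It follows that $|Z|\le(1+7\kappa)an+o(n)$.

*The header.* Choose $b=p/(2q)$, $\delta_0=\frac12$, $K=30\kappa/\Theta$ and $R_0=h(p)$. Then $K\delta_0b>7\kappa a$, and the total rate is $h(p)<1$. By (1),
$$J(b,b,\tfrac12)\ge(1-o(1))\frac{h(p)}{4q}\qquad\text{as }p\to0 .$$
For small $q$ we have $1+1/K<1/(4q)$, so (5) holds for small $p$. Lemma 3 gives
$$\liminf G^N\ge p\,\frac{1-1/\Theta}{1+K}\ge p\Big(1-\frac{1+30\kappa}{\Theta}\Big).$$
Taking $30\kappa<\epsilon$ proves the lower bound. ∎

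### B. Converse Proof

Fix $\sigma$ and any pair in $\mathbb A(\sigma)$. Let $X$ be the decoder's belief at a uniformly random position. Put $a=\mathbb P(X\ge q)$ and $G=\mathbb E(X-q)^+$.

For an integer $L\ge1$, the relay can place $M_2$ at a uniformly random place in a list with $L-1$ independent draws from the law of $M_2$. The list is i.i.d., and the belief given the list is the average of the $L$ beliefs. The relay sends the set on which this average is at least $q$. This takes $N$ bits, and the decoder approves at least that set.

A position belongs to the set whenever one of the $L$ beliefs is at least $Lq$. Since $b_t=\mathbb P(X_t\ge Lq)\le p/(Lq)$, this happens with probability
$$1-(1-b_t)^L\ge Lb_t(1-p/q).$$
The deviation cannot be profitable, so $(1-p/q)\,\mathbb P(X\ge Lq)\le a/L$. Therefore
$$G\le q\sum_{L\le1/q}\mathbb P(X\ge Lq)\le\frac{qa(1+\Lambda)}{1-p/q}.$$
Also $G+qa\le\mathbb EX=p$. Eliminating $a$ gives
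$$G\le p\Big(1-\frac{1-p/q}{\Lambda+2}\Big).$$
Since $q=o(1/\Lambda)$, this proves the upper bound. ∎

**Remark 3.** The restriction on $q$ in Theorem 2 cannot be dropped. Take $x=1$, $y=0$, $a_{\mathsf r}=(1-2q)p$ and $a_{\mathsf c}=2p$. For small $p$, we have $I(U;W)\le h(p)\le H(W|S)$. Hence $G^\star(1)\ge(1-2q)\,p(1-q)$, which exceeds the upper bound of Theorem 3 for small $q$.

## VI. Binary Example

The example of [1] has $p=0.4$, $q=0.6$ and $R_1=R_2=1$. With approval standing for the action $v_0$ of [1], the encoder's cost is $10u+15v(0.6-u)$. Its optimal long-run cost is thus $4-15G^N$.

We take the relay's preference from Fig. 3 of [1], where it favors the action chosen above the threshold. Table II there has the opposite labels, under which the relay obtains its preferred action by staying silent. By Remark 1, Theorem 2 of [1] gives the cost $4$, while the figure reports $1.6$. We show that
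$$2.44\le\inf_N\,(4-15G^N)\le3.2 .$$

*A code of length two.* Send $m=1$ when $U^2=(1,1)$, and with probability $\frac49$ when $U^2=(0,1)$. Otherwise send $m=0$. Then $\mathbb P(m=1)=\frac4{15}$. The belief vectors are $(\frac35,1)$ at $m=1$ and $(\frac{18}{55},\frac2{11})$ at $m=0$.

Let $\lambda=\mathbb P(m=1|M_2)$. The first position is approved only when $\lambda=1$, and the second only when $\lambda\ge\frac{23}{45}>\frac12$. So $|A|\le2\lambda$, with equality exactly when $\lambda\in\{0,1\}$. The mean of $\lambda$ is fixed, so every best response of the relay reveals $m$. The gain is $\frac12\cdot\frac4{15}\cdot\frac25=\frac4{75}$, and the cost is $3.2$.

This code also locates the error in [1]. Lemma 2 there lifts a one-letter response of the relay to the block. Here, diluting the second position necessarily changes the decoder's belief about the first.

*A bound for all lengths.* The entropy constraint can be written $H(U)\le H(U,W|S)$. Define $\nu(u,w)$ as follows.

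| | $w=0$ | $w=\mathsf c$ | $w=\mathsf r$ |
|---|---|---|---|
| $u=0$ | $0.7$ | $0.104$ | $0.007$ |
| $u=1$ | $0.04$ | $0.156$ | $0.993$ |

These numbers sum to $1$ on each of $\{S=0\}$ and $\{S=1\}$. So, in nats, $H(U,W|S)\le-\mathbb E\ln\nu(U,W)$. For both values of $u$,
$$\ln\frac{\nu(u,\mathsf c)}{\nu(u,0)}\ge3.3\,(u-q),\qquad\ln\frac{\nu(u,\mathsf r)}{\nu(u,0)}\ge8\,(u-q).$$
Taking expectations at a maximizer gives
$$8G^\star(1)\le0.4\ln\frac{0.4}{0.04}+0.6\ln\frac{0.6}{0.7}<0.83 .$$
By Theorem 1, $4-15G^N\ge2.44$ for every $N$.
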